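# The trade-off between exact gradients and sampled components in dimension-free nonconvex finite-sum minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex finite sums whose Hessian is Lipschitz continuous and whose component Hessians are bounded in mean square. We ask how far a subsample can reduce the number $R$ of exact gradient evaluations needed to find an $\epsilon$-approximate first-order critical point. An algorithm may select $m$ components, obtain them as entire functions and reuse them without limit. Its budgets may not depend on the dimension or on the number of components.

We prove that every such randomized algorithm needs $R=\Omega(\min\{\epsilon^{-3/2},\epsilon^{-4}/m\})$, for small $\epsilon$ and $m\lesssim\epsilon^{-4}$, even if gradients are evaluated in parallel batches. For $\epsilon^{-5/2}\lesssim m\lesssim\epsilon^{-4}$ the bound is sharp up to an absolute constant. Thus, in this model, subsampling can improve the order $\epsilon^{-3/2}$ of cubic regularization if and only if $m\gg\epsilon^{-5/2}$. If the component Hessians are uniformly bounded, the lower bound $\Omega(\epsilon^{-3/2})$ is proved for $m\lesssim\epsilon^{-2}$. The hard instances have extremely large dimension.

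## 1. Introduction

We study the problem

$$
\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N\phi_i(x), \tag{1.1}
$$

where $f$ is bounded below, possibly nonconvex, and has a Lipschitz continuous Hessian. Cubic regularization [15] and its adaptive version ARC [7] find a point with

$$
\|\nabla f(\widehat x)\|\le\epsilon \tag{1.2}
$$

in $O(\epsilon^{-3/2})$ evaluations. This order is optimal for methods that see only derivatives of $f$ at the points they visit [6].

Subsampled variants of ARC evaluate $f$ and $\nabla f$ exactly and take curvature from a few components [22]. Bellavia, Gurioli and Morini [5] choose the accuracy of the sampled Hessian dynamically and retain the optimal order. Their probabilistic analysis assumes independence across iterations, and their sample size contains the factor $\log n$. They also suggest variance reduction as a further step.

In this setting the lower bound of [6] no longer limits the number of exact evaluations. A sampled component is a known function, which can be differentiated anywhere and kept for the whole run. The average of $m$ components approximates the Hessian at a given point to within about $m^{-1/2}$, up to the logarithm. If that accuracy held everywhere, $O(\epsilon^{-2}m^{-1/2})$ exact gradients would suffice, and a single sample of size $m\gg\epsilon^{-1}$ would beat ARC.

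We show that this prediction fails for dimension-free methods, and we determine what replaces it. Under a mean-square bound on the component Hessians, the order $\epsilon^{-3/2}$ cannot be improved until $m$ exceeds $\epsilon^{-5/2}$. From there on, the optimal number of exact gradients is of order $\epsilon^{-4}/m$, the *square* of the predicted value. A known recursion attains this count with one Hessian-vector product per sampled component. In that range, therefore, nothing is gained in the worst case from full Hessian matrices, reuse of samples, dynamic sample sizes or global minimization of sampled models.

The main result is the lower bound. The usual way of hiding directions behind flat regions fails here, because the algorithm sees entire functions. We instead construct a nonconvex sum with initial gap $O(T)$ whose approximate critical points encode the solution of a linear system to accuracy $2^{-T}$. Each informative component, and each round of exact gradients, yields only a bounded number of digits of that solution.

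Section 2 describes the framework and Section 3 gives the upper bound. Section 4 constructs the linear system and Section 5 turns it into a finite sum. The complexity bounds are proved in Section 6. Section 7 discusses related work and Section 8 the remaining questions.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or Hilbert norm and the induced norms of linear and multilinear maps. The orthogonal projector onto a subspace $X$ is $P_X$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

## 2. The subsampling framework

The functions $\phi_i$ are twice continuously differentiable and the starting point is $0$.

**Assumption 2.1.** We have $f(0)-\inf f\le\Delta$, and $\nabla^2f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

**Assumption 2.2.** For all $x$, $\ \frac1N\sum_{i=1}^N\|\nabla^2\phi_i(x)\|^2\le\kappa^2$.

We also consider the stronger condition used in [5].

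**Assumption 2.3.** For all $x$ and $i$, $\ \|\nabla^2\phi_i(x)\|\le\kappa$.

As in [5], no bound is placed on the variance of the component gradients.

**Definition 2.4.** An *$(R,m,W)$-algorithm* is a measurable randomized procedure with input $n,N,\Delta,\kappa,L,\epsilon$. It performs the following operations adaptively and in any order.

* At most $m$ times, it names an index $i$ and receives the entire function $\phi_i$.
* At most $R$ times, it names up to $W$ points and receives $f$ and $\nabla f$ at all of them. We call this a *round*.

It then returns a point $\widehat x$. Its other computations are unrestricted.

The algorithm *solves* a class of problems if (1.2) holds with probability at least $2/3$ on every instance of the class, for all $n$ and $N$. The budgets $R$, $m\ge1$ and $W\ge1$ may depend on $\Delta,\kappa,L,\epsilon$, but not on $n$ or $N$.

To explain the prediction in the introduction, let $f_{\mathcal D}$ be a sample average and suppose that $\|\nabla^2f-\nabla^2f_{\mathcal D}\|\le\delta$ everywhere. Let $x_{k+1}$ minimize

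$$
f_{\mathcal D}(x)+\langle\nabla f(x_k)-\nabla f_{\mathcal D}(x_k),x\rangle+\delta\|x-x_k\|^2 .
$$

Then $f$ decreases by at least $\frac\delta2\|x_{k+1}-x_k\|^2$, while $\|\nabla f(x_{k+1})\|\le3\delta\|x_{k+1}-x_k\|$. Hence $O(1+\Delta\delta\epsilon^{-2})$ exact gradients suffice. The value $\delta=\kappa/\sqrt m$ would give a count of order

$$
\frac{\Delta\kappa}{\sqrt m\,\epsilon^2}. \tag{2.1}
$$

## 3. A method with single-use components

The following method is the recursion of [9, 16], written with Hessian-vector products in the spirit of [2]. It is not new. We include it to show that the lower bound is sharp.

> **Algorithm 3.1: Recursive gradient estimates**
>
> **Step 0: Initialization.** Set $x_0=0$, $h=\epsilon/(15\kappa)$, $K=\lceil90\Delta\kappa\epsilon^{-2}\rceil$, $\ell=\max\{1,\lfloor m/K\rfloor\}$ and $k=0$.
>
> **Step 1: Gradient estimate.** If $\ell$ divides $k$, set $g_k=\nabla f(x_k)$. Otherwise draw independent uniform $i_1,\dots,i_\ell\in\{1,\dots,N\}$ and $\tau_1,\dots,\tau_\ell\in[0,1]$, and set
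> $$g_k=g_{k-1}+\frac1\ell\sum_{j=1}^{\ell}\nabla^2\phi_{i_j}(x_{k-1}+\tau_jp_{k-1})\,p_{k-1}.$$
>
> **Step 2: Step computation.** Set $p_k=-hg_k/\|g_k\|$, with $p_k=0$ if $g_k=0$. Set $x_{k+1}=x_k+p_k$.
>
> **Step 3: Termination.** Increase $k$ by one. If $k<K$, go to Step 1. Otherwise return one of $x_0,\dots,x_{K-1}$, chosen uniformly.

**Theorem 3.2.** *Algorithm 3.1 solves the class defined by Assumptions 2.1 and 2.2. It uses at most $m$ components and at most $\min\{K,\,1+2K^2/m\}$ exact gradients.*

*Proof.* Given the past, each product in Step 1 has mean $\nabla f(x_k)-\nabla f(x_{k-1})$ and second moment at most $\kappa^2h^2$. The error $g_k-\nabla f(x_k)$ is therefore a sum of fewer than $\ell$ martingale differences, each with second moment at most $\kappa^2h^2/\ell$. Hence $\mathbb E\|g_k-\nabla f(x_k)\|\le\kappa h$.

Assumption 2.2 implies $\|\nabla^2f\|\le\kappa$, so

$$
f(x_{k+1})\le f(x_k)-h\|\nabla f(x_k)\|+2h\|g_k-\nabla f(x_k)\|+\tfrac12\kappa h^2 .
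$$

Summing over $k$ and taking expectations gives

$$
\mathbb E\|\nabla f(\widehat x)\|\le\frac{\Delta}{hK}+\frac52\kappa h\le\frac\epsilon3 .
$$

Markov's inequality gives the success probability. The method uses $\lceil K/\ell\rceil$ exact gradients. It uses no component if $\ell=1$, and at most $K\ell\le m$ components otherwise. ∎

## 4. A linear system that resists subsampling

We first show that a long product of random rotations cannot be evaluated in few stages, even with many parallel products per stage.

Let $U_1,\dots,U_q$ be independent Haar-distributed orthogonal $d\times d$ matrices. Put $\xi_0=e_1$ and $\xi_l=U_l\xi_{l-1}$. In a *forward stage*, a procedure names up to $B$ vectors for each $l$ and receives their images under $U_l$. A *backward stage* does the same with $U_l^T$.

**Lemma 4.1.** *Let $J<q$ and $d>JB$. Consider a procedure that performs $J$ alternating forward and backward stages, and that may use any information independent of $U_1,\dots,U_q$. Its output $\widehat\xi$ satisfies*

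$$
\Pr\big(\|\widehat\xi-\xi_q\|\le\tfrac12\big)\le\frac{2(J^2B+1)\,q}{d-JB}.
$$

*Proof.* Let $\mathcal F_j$ be the information available after stage $j$. It determines $U_l$ on a subspace $X_l^j$ of dimension at most $JB$. Put $Y_l^j=U_lX_l^j$.

The queries of each stage are determined by earlier information. By induction and the invariance of Haar measure, the matrices are independent given $\mathcal F_j$, and each $U_l$ is a uniformly distributed isometry from $(X_l^j)^\perp$ onto $(Y_l^j)^\perp$. Thus $\bar U_l:=\mathbb E[U_l\mid\mathcal F_j]=U_lP_{X_l^j}$.

The vectors $\bar\xi_l^j=\mathbb E[\xi_l\mid\mathcal F_j]$ satisfy $\bar\xi_l^j=\bar U_l\bar\xi_{l-1}^j$. Consequently

$$
\|\bar\xi_l^j\|=\|P_{Y_l^j}\bar\xi_l^j\|=\|P_{X_l^j}\bar\xi_{l-1}^j\|\le\|\bar\xi_{l-1}^j\|. \tag{4.1}
$$

For an $\mathcal F_j$-measurable vector $v$ with $\|v\|\le1$, write

$$
\langle v,\xi_l\rangle=\langle v,(U_l-\bar U_l)\xi_{l-1}\rangle+\langle\bar U_l^Tv,\xi_{l-1}\rangle .
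$$

Given $\mathcal F_j$, the two terms are uncorrelated, and the first has variance at most $1/(d-JB)$. Induction on $l$ yields

$$
\operatorname{Var}\big(\langle v,\xi_l\rangle\mid\mathcal F_j\big)\le\nu:=\frac q{d-JB}. \tag{4.2}
$$

Let $\alpha_l^j=\mathbb E\|\bar\xi_l^j\|^2$. If stage $j$ is forward, then $X_l^j$ is $\mathcal F_{j-1}$-measurable. We use (4.1) and Jensen's inequality, and then apply (4.2) to an orthonormal basis of $X_l^j$. This gives

$$
\alpha_l^j\le\mathbb E\|P_{X_l^j}\xi_{l-1}\|^2\le\alpha_{l-1}^{j-1}+JB\nu .
$$

If stage $j$ is backward, then $Y_l^j$ is $\mathcal F_{j-1}$-measurable, and in the same way

$$
\alpha_l^j\le\mathbb E\|P_{Y_l^j}\xi_l\|^2\le\alpha_l^{j-1}+JB\nu\le\alpha_{l-1}^{j-1}+JB\nu .
$$

Since $\alpha_l^0=0$ for $l\ge1$ and $q>J$, we obtain $\alpha_q^J\le J^2B\nu$.

Finally let $v=\widehat\xi/\|\widehat\xi\|$, with $v=0$ if $\widehat\xi=0$. By (4.2), $\mathbb E\langle v,\xi_q\rangle^2\le\alpha_q^J+\nu$. The event in the statement implies $\langle v,\xi_q\rangle^2\ge3/4$, so Markov's inequality completes the proof. ∎

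We now define the system. Let $\eta=2^{-a}$, where the integer $a\ge1$ is an absolute constant that will be fixed in Lemma 5.4. For an integer $s\ge1$ put

$$
M=s\eta^{-2},\qquad \Omega=\binom Ms,\qquad q=2s+1,\qquad \beta=\frac\eta{\sqrt\Omega},\qquad T=6as .
$$

Since $\Omega\le(e\eta^{-2})^s\le\eta^{-4s}$, we have $\beta\eta^q\ge\eta^{4s+2}\ge\eta^{6s}$. That is,

$$
2^T\beta\eta^q\ge1. \tag{4.3}
$$

The space $\mathbb R^D$ is the direct sum of $\Omega$ blocks $(\mathbb R^d)^{q+1}$, one for each $s$-element subset $\omega$ of $\{1,\dots,M\}$. Every block has its own independent matrices $U_{\omega,l}$, with vectors $\xi_{\omega,l}$ as above. Define a block diagonal matrix $S$ and a vector $b$ by

$$
S_\omega(u_0,\dots,u_q)=(0,U_{\omega,1}u_0,\dots,U_{\omega,q}u_{q-1}),\qquad b_\omega=\beta(e_1,0,\dots,0).
$$

Put $H=I-\eta S$. The solution of $H\mu=b$ is

$$
\mu_\omega=\beta(\xi_{\omega,0},\,\eta\xi_{\omega,1},\,\dots,\,\eta^q\xi_{\omega,q}),\qquad\text{and}\qquad\|\mu\|\le2\eta. \tag{4.4}
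$$

For $1\le i\le M$, let $P_i$ be the projector onto the blocks with $i\notin\omega$, and let $A_i=I-P_iH$. Each block is missed by a fraction $\eta^2$ of the projectors. Moreover $\|A_iu\|\le\|(I-P_i)u\|+\eta\|u\|$. Hence

$$
\|A_i\|\le2,\qquad \frac1M\sum_{i=1}^M\|A_iu\|\le2\eta\|u\|\quad\text{for all }u. \tag{4.5}
$$

So the correction $z\mapsto z-P_i(Hz-b)$ removes, on average, almost all of any given error. Nevertheless, any $s$ of these corrections have a block that none of them touches.

## 5. From the linear system to a finite sum

We will store the vectors $2^t\mu$, for $t\le T$, in variables of unit norm. For this purpose we wrap $\mathbb R^D$ onto a sphere.

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^2$-valued functions of a standard Gaussian vector $g\in\mathbb R^D$. Define

$$
E(z)=(\cos\langle g,z\rangle,\ \sin\langle g,z\rangle)\in\mathcal H .
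$$

Then

$$
\langle E(z),E(z')\rangle=e^{-\|z-z'\|^2/2},\qquad \|E(z)-E(z')\|\le\|z-z'\| .
$$

The map $E$ is smooth. By Hölder's inequality and the Gaussian moment formula, its $j$th derivative has norm at most $\sqrt{(2j-1)!!}$, for every $D$. Let $\mathcal U$ be the open set of points at distance less than $1/50$ from $E(\mathbb R^D)$.

**Lemma 5.1.** *For every $y\in\mathcal U$, the function $z\mapsto\|y-E(z)\|$ has a unique minimizer $\Pi(y)$. The map $\Pi$ is smooth, and its derivatives of orders one to three are bounded by an absolute constant. Moreover,*

$$
\|y-E(z)\|<\tfrac1{50}\quad\Longrightarrow\quad\|\Pi(y)-z\|<\tfrac12. \tag{5.1}
$$

*Proof.* Suppose $\|y-E(z)\|<1/50$. We must maximize

$$
h_y(w)=\langle y,E(w)\rangle=e^{-\|w-z\|^2/2}+\langle y-E(z),E(w)\rangle .
$$

We have $h_y(z)>0.98$, whereas $h_y(w)<e^{-1/8}+0.02<0.91$ if $\|w-z\|\ge1/2$. On the ball $\|w-z\|\le1/2$,

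$$
\nabla^2h_y(w)\preceq\Big(-\tfrac34e^{-1/8}+\tfrac{\sqrt3}{50}\Big)I\preceq-\tfrac12I .
$$

This proves existence, uniqueness and (5.1).

The implicit function theorem, applied to $\nabla h_y(\Pi(y))=0$, shows that $\Pi$ is smooth. Differentiate this identity up to three times. Each derivative of $\Pi$ equals $(\nabla^2h_y)^{-1}$ applied to a fixed finite sum of products of $y$, derivatives of $E$ and lower derivatives of $\Pi$. Since $\|(\nabla^2h_y)^{-1}\|\le2$ and $\|y\|\le2$, the bounds follow by induction. ∎

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put $\rho=1/200$ and

$$
\vartheta(u)=\int_0^u(1-\chi(v))\,dv,\qquad \psi(u)=\int_u^\infty\chi(v/9)\,dv .
$$

For $u\ge0$ we have $\vartheta(u)\ge0$ and $0\le\psi(u)\le36$. Define

$$
\Lambda(y,y',z)=\chi\!\left(\frac{\|y-E(z)\|^2}{\rho^2}\right)\psi\big(\|y'-E(2z)\|^2\big).
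$$

When $y$ is near $E(z)$, the term $-\Lambda$ attracts $y'$ to $E(2z)$. The two factors are smooth functions, with bounded support, of $y-E(z)$ and $y'-E(2z)$. So the derivatives of $\Lambda$ up to order three are bounded by an absolute constant.

Ideally we would use $z=2^t\mu$. Component $i$ uses instead its own corrected estimate of this vector:

$$
G_{i,t}(y,y')=\Lambda\Big(y,\ y',\ \Pi(y)-P_i\big(H\Pi(y)-2^tb\big)\Big),\qquad y\in\mathcal U .
$$

This expression vanishes when the distance from $y$ to $E(\mathbb R^D)$ is at least $2\rho=1/100$. We extend it by zero to a smooth function on $\mathcal H^2$.

For $\mathbf y=(y_1,\dots,y_T)\in\mathcal H^T$, with the constant $y_0=E(0)$, set

$$
F_i(\mathbf y)=\sum_{t=1}^T\Big[\vartheta(\|y_t\|^2)-G_{i,t-1}(y_{t-1},y_t)\Big],\qquad F=\frac1M\sum_{i=1}^MF_i . \tag{5.2}
$$

**Lemma 5.2.** *We have $F(0)-\inf F\le36T$. The second and third derivatives of each $F_i$ are bounded by an absolute constant.*

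*Proof.* The first claim follows from $F(0)\le0$ and $F\ge-36T$.

The third argument of $\Lambda$ in $G_{i,t}$ is $A_i\Pi(y)$ plus a constant. By Lemma 5.1 and (4.5), the derivatives of $G_{i,t}$ up to order three are bounded. The function $\vartheta(\|y\|^2)$ has bounded second and third derivatives, because it equals $\|y\|^2$ plus a constant for $\|y\|\ge2$.

Each variable occurs in at most two terms of the sum over $t$. For $j=2,3$, the $j$th derivative of $F_i$ in a direction $\mathbf h$ is therefore at most $C\sum_t\|h_t\|^j\le C\|\mathbf h\|^j$ in absolute value. Polarization completes the proof. ∎

The next lemma shows that the averaged term behaves like the ideal one, $G_t^*(y,y')=\Lambda(y,y',2^t\mu)$, on the whole space.

**Lemma 5.3.** *For all $t$, $y$ and $y'$,*

$$
\Big\|\frac1M\sum_{i=1}^M\nabla G_{i,t}(y,y')-\nabla G_t^*(y,y')\Big\|\le C\eta ,
$$

*where $C$ does not depend on $\eta$.*

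*Proof.* If $y\notin\mathcal U$, all the gradients vanish. Otherwise put $e=\Pi(y)-2^t\mu$. The third argument of $\Lambda$ in $G_{i,t}$ is then $z_i=2^t\mu+A_ie$.

Suppose first that $\|e\|\le1$, and fix a unit direction $(h,h')$. By the chain rule and the bounds on $\Lambda$, the directional derivatives of $G_{i,t}$ and $G_t^*$ differ by at most

$$
C\|A_ie\|+C\|A_i\,\Pi'(y)h\| .
$$

By (4.5) and Lemma 5.1, the average over $i$ is at most $C\eta$.

Suppose now that $\|e\|>1$. By (5.1), $\|y-E(2^t\mu)\|\ge1/50$, so $\nabla G_t^*=0$. If $\nabla G_{i,t}\ne0$, then $\|y-E(z_i)\|\le2\rho$, and (5.1) gives $\|e-A_ie\|<1/2$. This forces $\|A_ie\|\ge\|e\|/2$. By (4.5) and Markov's inequality, that happens for at most a fraction $4\eta$ of the indices. Since $\|\nabla G_{i,t}\|\le C$, the claim follows. ∎

To return to finite dimension, choose a finite-dimensional subspace $V\subset\mathcal H$ such that every point of the compact set $\{E(z):\|z\|\le2^T\}$ is within distance $\eta$ of $V$. This choice does not depend on the random matrices. We identify $V^T$ isometrically with $\mathbb R^n$ and write $\widetilde F_i$ and $\widetilde F$ for the restrictions to $V^T$. Lemma 5.2 holds for them as well.

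**Lemma 5.4.** *There is an absolute constant $\eta=2^{-a}$ such that, for every $\mathbf y\in V^T$,*

$$
\|\nabla\widetilde F(\mathbf y)\|\le\rho/2\quad\Longrightarrow\quad y_T\in\mathcal U\ \text{ and }\ \|\Pi(y_T)-2^T\mu\|\le\tfrac12 .
$$

*Proof.* Put $y_t^*=E(2^t\mu)$ and take $\eta\le\rho/2$. By (4.4), $\|y_0-y_0^*\|\le\rho$. In view of (5.1), it suffices to show that a small gradient implies $\|y_t-y_t^*\|\le\rho$ for all $t$.

Suppose this fails, let $t\ge1$ be the first index at which it does, and put $w=y_t-y_t^*$. Let $F^*$ be the function on $\mathcal H^T$ obtained from (5.2) by replacing each $G_{i,j}$ with $G_j^*$. Since $\|y_{t-1}-y_{t-1}^*\|\le\rho$,

$$
\nabla_{y_t}F^*=2\big(1-\chi(\|y_t\|^2)\big)y_t+2\chi(\|w\|^2/9)\,w+\lambda w . \tag{5.3}
$$

The last term comes from $G_t^*$ and is absent if $t=T$. Its coefficient satisfies $0\le\lambda\le C$, because $\chi'\le0$ and $0\le\psi\le36$.

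The first term in (5.3) vanishes unless $\|y_t\|>1$. In that case $2\langle y_t,w\rangle=\|w\|^2+\|y_t\|^2-1\ge\|w\|^2$. Therefore

$$
\langle\nabla_{y_t}F^*,w\rangle\ge\Big(1-\chi(\|y_t\|^2)+2\chi(\|w\|^2/9)\Big)\|w\|^2\ge\|w\|^2 .
$$

The last inequality holds because either $\|y_t\|\ge2$ or $\|w\|\le3$. Thus $\|\nabla_{y_t}F^*\|>\rho$.

Since $y_t\in V$ and $y_t^*$ is within $\eta$ of $V$, projecting (5.3) onto $V$ changes it by at most $C\eta$. By Lemma 5.3, replacing $F^*$ with $F$ changes it by at most $C\eta$ more. Hence $\|\nabla\widetilde F(\mathbf y)\|>\rho-C\eta$, with $C$ independent of $\eta$. We fix $\eta$ so that also $C\eta\le\rho/2$, which gives a contradiction. ∎

It remains to describe what the two kinds of access reveal.

**Lemma 5.5.**

*i) If $i\in\omega$, then $\widetilde F_i$ does not depend on $U_{\omega,1},\dots,U_{\omega,q}$.*

*ii) The values and gradients of $\widetilde F$ at any $W$ points can be computed from one batch of at most $TW$ products with $H$, followed by one batch of at most $TW$ products with $H^T$.*

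*Proof.* The random matrices enter $F_i$ only through $P_iH$, which vanishes on block $\omega$ when $i\in\omega$. This proves i).

For ii), first compute $H\Pi(y_t)$ for each point and each $0\le t<T$ with $y_t\in\mathcal U$. This determines the arguments of $\Lambda$ in every $G_{i,t}$. It therefore determines the corresponding values and partial gradients of $\Lambda$.

Let $v_{i,t}$ be the partial gradient with respect to the third argument. By the chain rule, the only quantity still needed for each point and each $t$ is $H^T\big(\frac1M\sum_iP_iv_{i,t}\big)$. ∎

## 6. Complexity analysis

Define

$$
\mathcal R(m)=\min\left\{\frac{\Delta\kappa}{\epsilon^2},\ \ \frac{\Delta\sqrt L}{\epsilon^{3/2}},\ \ \frac{\Delta^2\kappa^2}{m\,\epsilon^4}\right\}.
$$

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $\Delta,\kappa,L,\epsilon>0$, let $m,W\ge1$, and suppose that $c\,\mathcal R(m)\ge1$.*

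*i) Every $(R,m,W)$-algorithm that solves the class defined by Assumptions 2.1 and 2.2 has $R>c\,\mathcal R(m)$.*

*ii) If $m\le c\,\Delta\kappa\epsilon^{-2}$, the same conclusion holds for the smaller class defined by Assumptions 2.1 and 2.3.*

*Proof.* Since $T=6as$, Lemma 5.2 provides an absolute constant $\Gamma\ge1$ with two properties. The function $(2/\rho)\widetilde F$ has initial gap at most $\Gamma s$. The second and third derivatives of each $(2/\rho)\widetilde F_i$ are bounded by $\Gamma$. Set

$$
c=\frac1{20\Gamma^4},\qquad s=\lfloor c\,\mathcal R(m)\rfloor,\qquad r=\frac{\Delta}{\Gamma\epsilon s},\qquad k=\Big\lceil\frac{10m}s\Big\rceil,\qquad N=kM .
$$

Choose $d$ so large that the bound of Lemma 4.1, with $J=2s$ and $B=TW$, is at most $1/(10\Omega)$.

*The instance.* We place the $M$ functions

$$
x\mapsto k\,\frac{2\epsilon r}\rho\,\widetilde F_i(x/r),\qquad i=1,\dots,M,
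$$

at uniformly random distinct positions among $1,\dots,N$, independently of the matrices. We call these components *informative*. All other components are zero. Then

$$
f(x)=\frac{2\epsilon r}{\rho}\,\widetilde F(x/r),
$$

whatever the positions are.

*The assumptions.* The initial gap is at most $\epsilon r\Gamma s=\Delta$. The Lipschitz constant of $\nabla^2f$ is at most

$$
\frac{\Gamma\epsilon}{r^2}=\frac{\Gamma^3\epsilon^3s^2}{\Delta^2}\le\Gamma^3c^2L\le L .
$$

The Hessian of an informative component has norm at most $k\gamma$, where

$$
\gamma=\frac{\Gamma\epsilon}r=\frac{\Gamma^2\epsilon^2s}\Delta\le\Gamma^2c\,\kappa\le\frac\kappa2 .
$$

A fraction $1/k$ of the components is informative, and $k\le1+10m/s$. Hence

$$
\frac1N\sum_{i=1}^N\|\nabla^2\phi_i(x)\|^2\le k\gamma^2\le\frac{\kappa^2}4+\frac{10\,\Gamma^4m\,\epsilon^4s}{\Delta^2}\le\kappa^2 .
$$

Under the hypothesis of ii) we also have $k\gamma\le\kappa/2+10\Gamma^2m\epsilon^2/\Delta\le\kappa$. So every realization belongs to the required class.

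*Few informative components are seen.* Consider an algorithm with $R\le s$. Since $m\le N$, we may assume that it requests exactly $m$ distinct components.

The exact oracle does not depend on the positions. By exchangeability, each request is therefore informative with probability $1/k$. The expected number of informative requests is $m/k\le s/10$, so more than $s$ of them occur with probability at most $1/10$.

Otherwise, the labels $i$ of the requested functions $\widetilde F_i$ all lie in some $s$-element set $\omega$. For each $\omega$, let $\mathcal E_\omega$ be the event that all these labels lie in $\omega$ and that the output satisfies (1.2).

*An unseen block cannot be solved.* Fix $\omega$. Consider a procedure that knows the positions, the random bits of the algorithm and the matrices of all other blocks. It simulates the algorithm, and stops with output $0$ if an informative component with label outside $\omega$ is requested.

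By Lemma 5.5 i), it can answer every other component request. By Lemma 5.5 ii), it can answer each round using one forward and one backward stage on $U_{\omega,1},\dots,U_{\omega,q}$, with $B=TW$. It therefore needs at most $2s<q$ stages.

When the algorithm returns $\widehat x=r\,(y_1,\dots,y_T)$, the procedure outputs

$$
\widehat\xi=(2^T\beta\eta^q)^{-1}\,\Pi(y_T)_{\omega,q},
$$

or $0$ if $y_T\notin\mathcal U$. Here the subscript selects the last layer of block $\omega$.

On $\mathcal E_\omega$ the simulation is completed and $\|\nabla\widetilde F(\widehat x/r)\|\le\rho/2$. Lemma 5.4, (4.3) and (4.4) then give $\|\widehat\xi-\xi_{\omega,q}\|\le1/2$. By Lemma 4.1, $\Pr(\mathcal E_\omega)\le1/(10\Omega)$.

Summing over the $\Omega$ sets, the algorithm succeeds with probability at most $1/10+1/10$. This probability is an average over instances, so on some fixed instance it is at most $1/5$. An algorithm that solves the class must therefore have $R\ge s+1>c\,\mathcal R(m)$. ∎

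**Corollary 6.2.** *Let $L\epsilon\le\kappa^2$ and*

$$
m_*=\frac{\Delta\kappa^2}{\sqrt L\,\epsilon^{5/2}} .
$$

*For any $W\ge1$, let $R_*(m)$ be the least $R$ for which an $(R,m,W)$-algorithm solves the class defined by Assumptions 2.1 and 2.2. Suppose that $c\,\Delta\sqrt L\,\epsilon^{-3/2}\ge1$. Then*

$$
R_*(m)>c\,\frac{\Delta\sqrt L}{\epsilon^{3/2}}\qquad\text{for }1\le m\le m_*,
$$

*and*

$$
c\,\frac{\Delta^2\kappa^2}{m\epsilon^4}<R_*(m)\le C\,\frac{\Delta^2\kappa^2}{m\epsilon^4}\qquad\text{for }m_*\le m\le c\,\frac{\Delta^2\kappa^2}{\epsilon^4}.
$$

*Proof.* Since $L\epsilon\le\kappa^2$, the first term of $\mathcal R(m)$ is at least the second. The third is at most the second exactly when $m\ge m_*$. The lower bounds now follow from Theorem 6.1. The upper bound follows from Theorem 3.2, as $K\le91\Delta\kappa\epsilon^{-2}$. ∎

For fixed $\Delta,\kappa,L$, it follows that $o(\epsilon^{-3/2})$ exact gradients are attainable on this class if and only if $m\epsilon^{5/2}\to\infty$. In the second range of the corollary, the optimal count has the order of the square of (2.1).

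The prediction (2.1) also fails under the uniform bound of Assumption 2.3. At $m=\lfloor c\Delta\kappa\epsilon^{-2}\rfloor$ it gives $O(\epsilon^{-1})$, whereas Theorem 6.1 ii) gives $\Omega(\epsilon^{-3/2})$.

Finally, the hard instance has $N=O(m+s)$. When $m\ge s$, the algorithm thus holds a constant fraction of all the components and is still subject to the bound.

## 7. Related work

*Subsampling and sample reuse.* The methods of [5, 22] use sampled Hessians to retain the order $\epsilon^{-3/2}$, with an exact gradient at each successful iteration. We address the complementary question of when sampled components can improve that order.

The closest model is that of Jin, Karmarkar, Sidford and Wang [13], who also count full gradients and permanently acquired components separately. They show that samples can be reused across subproblems that are solved to high accuracy, in particular for convex finite sums, with bounds that hide logarithmic factors. Theorem 6.1 is a limit on dimension-free reuse for nonconvex sums.

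*Statistical preconditioning.* The methods of [12, 20] use one fixed sample together with exact gradients, and rely on the similarity of sampled and full Hessians. Arjevani and Shamir [4] prove communication lower bounds for convex problems in terms of a prescribed similarity parameter. Our bound is expressed in the sample size, and exceeds the count that similarity $\kappa/\sqrt m$ would give.

*Lower bounds.* For exact oracles, the order $\epsilon^{-3/2}$ is established in [6]. The first-order rate $\epsilon^{-7/4}$ of [14] is shown to be optimal in [24, 25]. Trade-offs between gradients and Hessians are studied in [1, 23].

For stochastic and finite-sum problems, the bounds of [2, 3, 8, 17, 26] count evaluations at points. They do not apply when a sampled function is revealed in full and evaluated free of charge. That distinction between oracle complexity and sample complexity was studied for stationarity by Foster et al. [10]. We are not aware of a published bound that gives the sharp nonconvex trade-off with both whole components and exact gradients.

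*Sources of the techniques.* The gated chain $F^*$ follows the pattern of [6]. Making informative samples rare and large is the device of [3]. Random rotations are a standard tool against matrix-vector products [21, 24]. Coordinates missed by an entire sample appear in the counterexamples to uniform convergence of [19].

The map $E$ is the Fourier feature map of the Gaussian kernel [18]. The idea that a short path can carry a high-accuracy problem is reminiscent of lower bounds in hyperbolic space [11]. The new step is the reduction of Section 5, in which each component builds its own link of the chain from a partial correction of the linear system.

## 8. Conclusions and perspectives

Under a mean-square bound on the component Hessians, we have determined up to constants the dimension-free trade-off between exact gradients and sampled components, over the range in which subsampling improves on cubic regularization. The lower bound allows randomization, adaptive selection of components, unlimited reuse and parallel gradient evaluations.

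Several questions remain open.

* For $m\ll m_*$ we prove only $\Omega(\epsilon^{-3/2})$, while $O(\epsilon^{-7/4})$ is attainable without any component [14]. In particular, we do not show that $m_*$ components are needed merely to *match* the order $\epsilon^{-3/2}$.
* Under Assumption 2.3, the threshold for improving that order is located only between $\epsilon^{-2}$ and $\epsilon^{-5/2}$.
* The dimension of the hard instances is at least exponential in the lower bound. Theorem 6.1 therefore does not restrict methods whose budgets grow with $\log n$, as the sample size of [5] does.
* The proof does not cover an oracle that returns exact Hessians of $f$.
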